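# Correlation-Aware Confidence Bounds for Nonnegative GROUP BY Joins without Normality

Claude

*Autonomous unpublished manuscript*

When one database sample answers every group of a GROUP BY query, the errors are correlated. Xu, Jermaine, and Dobra therefore proposed to guarantee that at least k of n intervals are correct, and computed the interval widths from a normal model. We study whether such widths can be guaranteed without that model. We assume nonnegative summands and Bernoulli sampling at rates of at most 1/2, and allow any join, skew, and sample size.

Given the covariance matrix Σ, one estimator attains the normal widths for all k at once, up to an absolute constant factor and an additive O(√log n) standard deviations. This holds at every confidence level of 90% or more. That estimator is not known to be efficiently computable. A second one is a semidefinite program and needs no knowledge of Σ. With r sampled tables, its Euclidean error is O(√(tr Σ) + √(r‖Σ‖ log(2/α))) with probability 1 − α. We also prove that groups cannot be estimated one at a time, and that the additive term is unavoidable when Σ is known only approximately.

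Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sampling, joins, simultaneous inference, sub-Gaussian estimation

## 1. INTRODUCTION

An approximate answer is useful only if its error bounds can be trusted. A GROUP BY query raises a particular difficulty, because a single unlucky sample can spoil many groups together.

Xu et al. [2008] addressed this with guarantees of the form "with probability 1 − α, at least k of the n intervals are correct." They model the estimates as a normal vector with a given covariance matrix. Finding the distribution of the number of wrong intervals in that model is their *sum-inference* (SI) problem. Its solution depends strongly on the correlations. If they are weak, intervals a few standard deviations wide make it extremely unlikely that a tenth of the groups are wrong.

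Such a conclusion concerns the far tail of a high-dimensional distribution, where the central limit theorem gives little support. Consider the query

```
SELECT c.CITY, SUM(a.PRICE)
FROM ADVERT a, CLICK c
WHERE a.AID = c.AID
GROUP BY c.CITY
```

Suppose that most advertisements are local and a few are national. The national ones contribute little to the covariance. Yet if several of them enter the sample, every city is overestimated. The normal model can understate the probability of this event by many orders of magnitude.

We ask whether some other estimator, computed from the same sample, makes the predictions of the SI problem true on every database.

For independent observations, the theory of sub-Gaussian mean estimation [Lugosi and Mendelson 2019] answers questions of this kind by splitting the sample into about $L=\ln(2/\alpha)$ blocks. Splitting is costly for a join, since tuples in different blocks no longer meet. With $r$ sampled tables, the covariance of a block can be about $L^r$ times that of the whole sample, and the resulting guarantee loses a factor $L^{(r-1)/2}$. Our estimators do not split the sample.

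### 1.1 Contributions

All upper bounds assume nonnegative summands and Bernoulli sampling at rates of at most 1/2. Let $\rho(j,\alpha)$ be the half-width, in standard deviations, at which the normal model allows $j$ or more wrong groups with probability $\alpha\le 1/10$.

—Given Σ, we construct an estimator for which, with probability $1-\alpha$, fewer than $j$ groups are wrong at half-width $O(\rho(j,\alpha)+\sqrt{\ln 7n})$. If a fraction ε more wrong groups is tolerated, the additive term falls to $\sqrt{\ln(14n/(\varepsilon j))}$. This holds for all $j$ at once, and the constants do not depend on the number of tables (Theorem 3.3).

—We give a semidefinite program that uses only the sample, the sampling rates, and α, and has Euclidean error $O(\sqrt{\operatorname{tr}\Sigma}+\sqrt{r\|\Sigma\|L})$ (Theorem 5.1). Given Σ, it also attains the SI widths up to a constant factor when $r$ and $j/n$ are fixed and $5j$ wrong groups are tolerated (Corollary 5.2).

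—We prove that estimators which treat each group separately can need half-width $\Omega(\sqrt{L/\ln L})$ where ours need $O(1)$ (Proposition 6.1).

—We prove that the additive term is necessary for two-table joins, for any estimator that knows the entries of Σ only up to a factor close to 1 (Theorem 6.2). The same construction shows that nonnegativity cannot be dropped.

### 1.2 Article Organization

Section 2 fixes the model. Section 3 states the main theorem and applies it to the SI problem, and Section 4 proves it. Section 5 treats computation and Section 6 gives the lower bounds. Sections 7 to 9 cover further applications, related work, and conclusions. The Appendix proves a one-dimensional moment inequality used by both estimators.

## 2. BACKGROUND: SAMPLED JOINS AND THEIR CORRELATIONS

### 2.1 The Sampling Model

Each base tuple $u$ of a sampled table is kept independently with a known probability $0<p_u\le 1/2$, and $\xi_u$ is the indicator of this event. (Xu et al. use samples of fixed size instead.) Other tables may be read in full.

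Each result tuple $e$ of the full join has a group $g(e)\in\{1,\dots,n\}$ and a value $w_e\ge0$. It is built from a nonempty set of at most $r$ tuples of the sampled tables, and we also write $e$ for this set. Define

$$X_e=w_e\prod_{u\in e}\frac{\xi_u}{p_u},\qquad Y_g=\sum_{g(e)=g}X_e,\qquad \theta_g=\sum_{g(e)=g}w_e .$$

The vector θ is the query answer, and $Y$ is the usual scaled-up estimate [Haas and Hellerstein 1999].

### 2.2 Correlations

Let Σ be the covariance matrix of $Y$ and let $\sigma_g^2=\Sigma_{gg}$. We discard groups whose values are all zero, so $\sigma_g>0$. Write $e\sim f$ if $e\cap f\neq\emptyset$, which includes $e=f$, and put

$$V_{gh}=\sum_{e\sim f,\ g(e)=g,\ g(f)=h}E[X_eX_f].$$

If $e\sim f$, then $E[X_eX_f]\ge2w_ew_f$. Otherwise $X_e$ and $X_f$ are independent. Hence, entry by entry,

$$0\le\Sigma\le V\le2\Sigma. \tag{1}$$

We write $|x|$ for the Euclidean norm, $x_+$ for the coordinatewise positive part, and $\|M\|$ for the operator norm. The letter $C$ denotes absolute constants, and $L=\ln(2/\alpha)$ throughout.

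### 2.3 Standard Tools

We use the minimax theorem for continuous convex-concave functions on compact convex sets, and three further facts.

*Harris's inequality* [Harris 1960]. Two nonincreasing functions of independent indicators are nonnegatively correlated.

*Talagrand's inequality* [Talagrand 1995]. For a set $A$ of samples, let $d(\xi,A)$ be the least Euclidean norm of the vector $(\nu\{\xi':\xi'_u\ne\xi_u\})_u$ over all distributions ν on $A$. Then $\Pr[A]\Pr[d(\xi,A)>T]\le e^{-T^2/4}$.

*Change of measure.* By Jensen's inequality, $\ln E_Pe^F\ge E_{P'}F-\mathrm{KL}(P'\|P)$. If $P$ and $P'$ are Poisson processes with finite intensities $m$ and $\phi m$, then $\mathrm{KL}(P'\|P)=\int(\phi\ln\phi-\phi+1)\,dm$.

## 3. THE SI PROBLEM WITHOUT NORMALITY

### 3.1 The SI Width

Let $N$ be a centered normal vector with covariance Σ. The *SI width* $\rho(j,\alpha)$ is the smallest $\rho\ge0$ such that

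$$\Pr\big[\text{at least } j \text{ groups have } |N_g|>\rho\sigma_g\big]\le\alpha .$$

This is the coefficient that Xu et al. compute, with $k=n-j+1$.

Let $v_1,\dots,v_n$ be unit vectors whose inner products are the correlations of $N$. A small SI width means that no single direction moves many groups.

LEMMA 3.1. *There is an absolute constant $c_0$ with the following property. Let $\alpha\le1/10$ and $1\le j,s\le n$, and put*

$$\kappa=c_0\big(\rho(j,\alpha)+\sqrt{\ln(7n/s)}\big)/\sqrt L .$$

*For every unit vector ω, at most $j+s-2$ groups have $\langle\omega,v_g\rangle>\kappa$.*

PROOF. Let $\lambda=\ln(7n/s)$. Define $z$ by $\Pr[|Z|\ge z]=3\alpha$ for a standard normal $Z$. The ratio $\sqrt L/z$ is bounded on $0<\alpha\le1/10$, so we can choose $c_0$ with $\kappa z\ge\rho(j,\alpha)+\sqrt{2\lambda}$.

Suppose that $j+s-1$ groups have $\langle\omega,v_g\rangle>\kappa$. Write $N_g/\sigma_g=\langle\omega,v_g\rangle Z+N'_g$, where $N'$ is centered normal, is independent of $Z$, and has variances at most 1.

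Condition on a value of $Z$ with $|Z|\ge z$. The expected number of groups with $\operatorname{sign}(Z)N'_g<-\sqrt{2\lambda}$ is at most $ne^{-\lambda}=s/7$. With probability at least 6/7 there are fewer than $s$ of them, and then at least $j$ groups have $|N_g|>\rho(j,\alpha)\sigma_g$. This event therefore has probability at least $18\alpha/7>\alpha$, a contradiction. □

### 3.2 The Shape of the Error

Our main theorem bounds the error by two parts. The first is a correlated shift, which lies in a covariance ellipsoid whose radius does not depend on $n$. The second is noise whose histogram over the groups has normal tails, with a bound that does not depend on α.

THEOREM 3.2. *Let Γ be positive semidefinite with $\Gamma\ge V$ entry by entry; for example, $\Gamma=2\Sigma$. Put $\gamma_g=\sqrt{\Gamma_{gg}}$. Let π be a probability vector with positive entries, and let $0<\alpha<1$.*

*There is an estimator $\hat\theta$, determined by the sample, Γ, π, and α, for which the following holds with probability at least $1-\alpha$. There are vectors $a,\eta\ge0$ such that*

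$$|\hat\theta_g-\theta_g|\le(\Gamma a)_g+\gamma_g\eta_g\ \text{ for all } g,\qquad a^T\Gamma a\le64L,\qquad\sum_g\pi_ge^{\eta_g^2/16}\le7 .$$

The proof is in Section 4.

### 3.3 Applying the Theorem to GROUP BY Bounds

THEOREM 3.3. *Let $\alpha\le1/10$, and take $\Gamma=2\Sigma$ and uniform π in Theorem 3.2. With probability at least $1-\alpha$, for all $1\le j,s\le n$ at once, fewer than $j+2(s-1)$ groups satisfy*

$$|\hat\theta_g-\theta_g|>C\Big(\rho(j,\alpha)+\sqrt{\ln(7n/s)}\Big)\sigma_g .$$

PROOF. Since $\sum_ge^{\eta_g^2/16}\le7n$, at most $s-1$ groups have $\eta_g>4\sqrt{\ln(7n/s)}$.

Put $\omega=\sum_h\gamma_ha_hv_h$. Then $(\Gamma a)_g=\gamma_g\langle\omega,v_g\rangle$ and $|\omega|\le8\sqrt L$. By Lemma 3.1, at most $j+s-2$ groups have $(\Gamma a)_g>8\sqrt L\,\kappa\gamma_g$.

Every other group has error at most $\sqrt2\sigma_g\big(8\sqrt L\,\kappa+4\sqrt{\ln(7n/s)}\big)$. □

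The choices $s=1$ and $s=\lceil\varepsilon j/2\rceil$, for $0<\varepsilon\le1$, give the two bounds in Section 1.1.

If $j\le n/2$, Markov's inequality applied to the number of groups with $|N_g|\le\sigma_g/10$ shows that $\rho(j,\alpha)\ge1/10$. So when $j/n\le1/2$ and ε are fixed, the additive term is absorbed into a constant factor. That factor is the same for every covariance matrix and every $\alpha\le1/10$.

COROLLARY 3.4. *Take $\pi_g=\Gamma_{gg}/\operatorname{tr}\Gamma$ in Theorem 3.2. With probability at least $1-\alpha$,*

$$|\hat\theta-\theta|\le6\sqrt{\operatorname{tr}\Gamma}+8\sqrt{\|\Gamma\|L}.$$

PROOF. We have $|\Gamma a|^2\le\|\Gamma\|\,a^T\Gamma a$. By Jensen's inequality, $\sum_g\pi_g\eta_g^2\le16\ln7<36$. □

## 4. CONSTRUCTING THE ESTIMATOR

We first estimate nonnegative combinations of the groups. We then choose a vector that agrees with these estimates on a random combination.

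### 4.1 Estimating One Combination

For a vector $z$ indexed by result tuples, let $q(z)=\sum_{e\sim f}z_ez_f$, summed over ordered pairs. For $b\in[0,\infty)^n$, define

$$Q_b=\max\Big\{\sum_ez_e-\tfrac12q(z)\ :\ 0\le z_e\le b_{g(e)}X_e\Big\}.$$

Thus $Q_b$ lowers the weights of sampled result tuples, trading their total against an estimate of their variance.

LEMMA 4.1. *For every $b\ge0$,*

$$E\,e^{Q_b-\langle b,\theta\rangle}\le1\qquad\text{and}\qquad E\,e^{\langle b,\theta\rangle-Q_b}\le e^{b^TVb}.$$

The proof is in the Appendix.

### 4.2 Choosing the Combination at Random

For independent data, Catoni and Giulini [2017] pass from one direction to all directions by a normal perturbation of $b$. That is unavailable here, because Lemma 4.1 needs $b\ge0$. We use a compound Poisson vector instead.

Let μ be the law of $|Z|$ for a standard normal $Z$, and let $\Lambda>0$. Independently for each $g$, draw a Poisson process on $(0,\infty)$ with intensity $\Lambda\pi_g\mu$. Let $b_g$ be the sum of its points, divided by $\gamma_g$. We write $E_b$ for expectation over this vector. The next lemma does not involve the sample.

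LEMMA 4.2. *Suppose that $d\in\mathbb R^n$ satisfies*

$$E_b\exp\big(\langle b,d\rangle-\tfrac12b^T\Gamma b\big)\le e^\Lambda .$$

*Then there are $a\ge0$ and $\eta\in\mathbb R^n$ with*

$$d_g=(\Gamma a)_g+\gamma_g\eta_g,\qquad a^T\Gamma a\le4\Lambda,\qquad\sum_{g:\,\eta_g\ge0}\pi_ge^{\eta_g^2/4}\le3 .$$

PROOF. By rescaling the coordinates, assume $\gamma_g=1$. Write $\Gamma_{gh}=\langle\bar v_g,\bar v_h\rangle$ with unit vectors $\bar v_g$. Let $h(x)=\int e^{tx-t^2/2}\mu(dt)$. For $x\ge0$,

$$h(x)=\sqrt{2/\pi}\;e^{x^2/4}\int_0^\infty e^{-(t-x/2)^2}dt\ \ge\ e^{x^2/4}/\sqrt2. \tag{2}$$

The function

$$J(\omega)=\tfrac12|\omega|^2+\Lambda\sum_g\pi_g\,h(d_g-\langle\omega,\bar v_g\rangle)$$

is smooth and tends to infinity with $|\omega|$. Let ω be a minimizer, and put

$$\eta_g=d_g-\langle\omega,\bar v_g\rangle,\qquad a_g=\Lambda\pi_gh'(\eta_g)\ge0 .$$

The gradient of $J$ vanishes at ω, so $\omega=\sum_ga_g\bar v_g$. Hence $d=\Gamma a+\eta$ and $\langle a,d-\eta\rangle=a^T\Gamma a=|\omega|^2$.

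Now multiply the intensity of process $g$ by $e^{t\eta_g-t^2/2}$, and call the resulting law $P'$. Under $P'$ the $b_g$ are independent, with means $a_g$ and variances $\tau_g=\Lambda\pi_gh''(\eta_g)$. Therefore

$$E_{P'}\big[\langle b,d\rangle-\tfrac12b^T\Gamma b\big]=\langle a,d\rangle-\tfrac12|\omega|^2-\tfrac12\sum_g\tau_g .$$

The divergence from the original law $P$ is

$$\mathrm{KL}(P'\|P)=\langle a,\eta\rangle-\tfrac12\sum_g\tau_g-\Lambda\sum_g\pi_gh(\eta_g)+\Lambda .$$

The variance terms cancel in the difference of these two expressions, which equals $J(\omega)-\Lambda$. By the change-of-measure inequality and the hypothesis, this difference is at most Λ.

So $J(\omega)\le2\Lambda$. It follows that $|\omega|^2\le4\Lambda$ and $\sum_g\pi_gh(\eta_g)\le2$. Inequality (2) completes the proof. □

### 4.3 The Estimator

PROOF OF THEOREM 3.2. Take $\Lambda=L$ and define

$$W(x)=E_b\exp\Big(\big|Q_b+\tfrac12b^T\Gamma b-\langle b,x\rangle\big|-\tfrac12b^T\Gamma b\Big).$$

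Let $\hat\theta$ be any point with $W(\hat\theta)\le e^L$, or 0 if there is none.

Since $b\ge0$, we have $b^TVb\le b^T\Gamma b$. Lemma 4.1 and the bound $e^{|y|}\le e^y+e^{-y}$ then give $E\,W(\theta)\le2$. So $W(\theta)\le e^L$ with probability at least $1-\alpha$. On this event, the triangle and Cauchy–Schwarz inequalities give

$$E_b\exp\Big(\tfrac12|\langle b,\hat\theta-\theta\rangle|-\tfrac12b^T\Gamma b\Big)\le\sqrt{W(\hat\theta)W(\theta)}\le e^L .$$

Apply Lemma 4.2 to $d=\pm(\hat\theta-\theta)/2$, obtaining $a^\pm$ and $\eta^\pm$. Put

$$a=2(a^++a^-),\qquad\eta_g=2\max(\eta_g^+,\eta_g^-,0).$$

The entries of Γ are nonnegative, so $\Gamma a^\pm\ge0$. Hence $|\hat\theta_g-\theta_g|\le(\Gamma a)_g+\gamma_g\eta_g$. Finally, $\sqrt{a^T\Gamma a}\le2(2\sqrt L+2\sqrt L)$ and $\sum_g\pi_ge^{\eta_g^2/16}\le1+3+3$. □

## 5. COMPUTATIONAL CONSIDERATIONS

The estimator of Section 4 needs Γ, and $Q_b$ is defined by a nonconcave maximization. This section gives an estimator with neither drawback, for the Euclidean error.

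### 5.1 A Solution Using Semidefinite Programming

We trim the sample in two ways. The first gives each base tuple a discount $x_u\ge0$ and forms the totals

$$H_g(x)=\sum_{g(e)=g}X_e\Big(1-\sum_{u\in e}x_u\Big)_+ .$$

The second lowers the weights of result tuples to $0\le y_e\le X_e$, and records the group totals and the load of each base tuple:

$$S_g(y)=\sum_{g(e)=g}y_e,\qquad M(y)_{gu}=\sum_{g(e)=g,\ e\ni u}y_e .$$

Coordinate by coordinate,

$$S(y)-M(y)x\le H(x). \tag{3}$$

Equality holds when $y_e=X_e$ for all $e$ with $\sum_{u\in e}x_u<1$, and $y_e=0$ otherwise.

We will show that $H(x)$ is not much too low when $|x|$ is small, and that $S(y)$ is not much too high when $\|M(y)\|$ is small. The algorithm looks for trimmings of the two kinds that nearly agree.

*Function JointEstimate* $(X,\alpha)$

1. Set $T=2\sqrt{\ln(4/\alpha)}$.
2. Minimize $|(H(x)-S(y))_+|+T\|M(y)\|$ subject to $x\ge0$, $|x|\le T$, and $0\le y\le X$.
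3. Return $H(x)$.

Each $H_g$ is convex and piecewise linear, and $S$ and $M$ are linear. Step 2 is therefore a semidefinite program of size polynomial in the size of the sampled join. Groups absent from the sample receive the estimate 0.

THEOREM 5.1. *For $0<\alpha<1$, with probability at least $1-\alpha$ the output $\hat\theta$ of JointEstimate satisfies*

$$|\hat\theta-\theta|\le C\Big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{r\|\Sigma\|L}\Big).$$

*Using a feasible point within ε of the optimum in Step 2 adds at most ε to this bound.*

PROOF. Put

$$\Lambda=2rT^2+L,\qquad R_0=\sqrt{2\operatorname{tr}\Sigma},\qquad R_1=4\sqrt{\Lambda\|\Sigma\|}+5\sqrt{\operatorname{tr}\Sigma}.$$

*(a) Some small discount removes the excess.* Let $A$ be the set of samples with $|Y-\theta|\le R_0$. By Markov's inequality, $\Pr[A]\ge1/2$. By Talagrand's inequality, with probability at least $1-\alpha/2$ there is a distribution ν on $A$ such that the vector $x^*_u=\nu\{\xi'_u\ne\xi_u\}$ has $|x^*|\le T$.

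A result tuple $e$ present in our sample is present in $\xi'$ with ν-probability at least $(1-\sum_{u\in e}x_u^*)_+$. Hence $H(x^*)\le E_\nu Y(\xi')$. The right side lies within $R_0$ of θ, so

$$|(H(x^*)-\theta)_+|\le R_0. \tag{4}$$

Together with (3), this shows that for all $0\le y\le X$ and all $b\ge0$ with $|b|\le1$,

$$\langle b,S(y)-\theta\rangle\le R_0+T|M(y)^Tb|. \tag{5}$$

*(b) No small discount creates a deficit.* Let $x\ge0$ with $|x|\le2T$. For $z$ feasible in the definition of $Q_b$, put $\ell_u=\sum_{e\ni u}z_e$. Then $|\ell|^2\le r\,q(z)$ and $\sum_ez_e\le\langle b,H(x)\rangle+\langle x,\ell\rangle$. Hence

$$Q_b\le\langle b,H(x)\rangle+r|x|^2/2\le\langle b,H(x)\rangle+2rT^2 .$$

Draw $b$ as in Section 4.2, with $\Gamma=4\Sigma$, $\pi_g=\sigma_g^2/\operatorname{tr}\Sigma$, and the above Λ. By (1), Lemma 4.1, and Markov's inequality, with probability at least $1-\alpha/2$,

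$$E_b\exp\big(\langle b,\theta\rangle-Q_b-\tfrac12b^T\Gamma b\big)\le e^L .$$

On this event, Lemma 4.2 applies to $d=\theta-H(x)$ for every such $x$. Its conclusion gives $|\Gamma a|\le4\sqrt{\Lambda\|\Sigma\|}$. Since $t\le e^{t-1}$, it also gives $\sum_g\pi_g(\eta_g)_+^2\le12/e$. Therefore

$$|(\theta-H(x))_+|\le R_1\quad\text{for all }x\ge0\text{ with }|x|\le2T. \tag{6}$$

From now on assume (4), (5), and (6).

*(c) Some reweighting is good in all directions.* We claim that

$$\min_{0\le y\le X}\ |(\theta-S(y))_+|+T\|M(y)\|\ \le\ R_0+2R_1. \tag{7}$$

Since $M(y)$ has nonnegative entries, the objective is the maximum of

$$K(y;a,B)=\langle a,\theta-S(y)\rangle+T\,|M(y)^T\sqrt B|$$

over $a\ge0$ with $|a|\le1$ and probability vectors $B$. Here the square root is taken coordinatewise.

The function $K$ is convex in $y$. It is concave in $(a,B)$, because

$$|M^T\sqrt B|^2=\sum_{g,h}\sqrt{B_gB_h}\,(MM^T)_{gh}$$

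is a nonnegative combination of concave functions. By the minimax theorem, it suffices to find a suitable $y$ for each fixed $(a,B)$.

Put $b=\sqrt B$ and $c=a+b$, so that $|c|\le2$. By the minimax theorem again, with (3) and (6),

$$\max_y\big[\langle c,S(y)\rangle-2T|M(y)^Tc|\big]=\min_{x\ge0,\,|x|\le2T}\langle c,H(x)\rangle\ge\langle c,\theta\rangle-2R_1 .$$

Take a maximizing $y$. Write $\langle a,\theta-S\rangle=\langle c,\theta-S\rangle+\langle b,S-\theta\rangle$ and apply (5). This gives

$$K(y;a,B)\le R_0+2R_1+2T\big(|M^Tb|-|M^Tc|\big)\le R_0+2R_1,$$

where the last step uses $0\le b\le c$. This proves (7).

*(d) The output.* By (4) and (7), the optimum in Step 2 is at most $2R_0+2R_1$. Let $(x,y)$ be the solution found. By (5),

$$|(H(x)-\theta)_+|\le|(H(x)-S(y))_+|+T\|M(y)\|+R_0\le3R_0+2R_1+\varepsilon .$$

Adding (6) gives $|\hat\theta-\theta|\le3(R_0+R_1)+\varepsilon$. Finally, $\Lambda\le17rL$. □

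### 5.2 SI Widths by Convex Programming

A few strongly correlated groups can make $\|\Sigma\|$ large while hardly affecting the SI width. When Σ is given, we can find these groups and set them aside.

COROLLARY 5.2. *Let Σ be given, and let $\alpha\le1/10$ and $j<n/2$. Two convex programs of polynomial size produce an estimate for which, with probability at least $1-\alpha$, fewer than $5j$ groups satisfy*

$$|\hat\theta_g-\theta_g|>C\sqrt{rn/j}\,\Big(\rho(j,\alpha)+\sqrt{\ln(7n/j)}\Big)\sigma_g .$$

PROOF. Minimize the norm of $\omega=\sum_ga_gv_g$ over $a\in[0,1]^n$ with $\sum_ga_g=n-2j$. Take κ from Lemma 3.1 with $s=j$.

At least $2j$ groups $h$ have $a_h<1$, so one of them has $\langle\omega,v_h\rangle\le\kappa|\omega|$. By optimality, every $g$ with $a_g>0$ has $\langle\omega,v_g\rangle\le\langle\omega,v_h\rangle\le\kappa|\omega|$. Summing with weights $a_g$ gives $|\omega|\le n\kappa$.

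The set $G=\{g:a_g\ge1/2\}$ omits fewer than $4j$ groups. The correlations are nonnegative, so for $g\in G$,

$$\sum_{h\in G}\langle v_g,v_h\rangle\le2\langle\omega,v_g\rangle\le2n\kappa^2 .$$

Thus the correlation matrix of $G$ has norm at most $2n\kappa^2$.

Run JointEstimate on $G$, with the values of each group divided by $\sigma_g$. The standardized error has norm at most $D=C\sqrt n\,(1+\kappa\sqrt{rL})$. Fewer than $j$ of its coordinates exceed $D/\sqrt j$ in absolute value. □

## 6. LOWER BOUNDS

### 6.1 The Groups Must Be Estimated Jointly

Call an estimator *groupwise* if its estimate for a group uses the sample only through the values and mutual overlaps of that group's result tuples. The estimator $Y$ is groupwise, and so is any robust scalar estimator applied to each group in turn.

PROPOSITION 6.1. *Let $K$ be a large integer, $\alpha=K^{-2K}/10$, $n\ge K^2$, and $j=\lceil n/10\rceil$. There are two databases, each with one sampled table, and a matrix Γ such that $V\le\Gamma\le4\Sigma$ and $\rho(j,\alpha)\le C$ for both.*

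*For every groupwise estimator given Γ, on one of the two databases, with probability greater than α at least $j$ groups have error exceeding $\sqrt K\sigma_g/4$.*

Here $K$ is of order $L/\ln L$. With the same Γ, Corollary 3.4 gives half-widths $O(\sigma_g)$.

PROOF. Sample at rate $K^{-2}$ and let all values be 1. There are $K$ shared tuples, which join with every group, and $m$ private tuples for each group. Database A has $m=K^3$ and database B has $m=2K^3$. Then

$$\Sigma=(K^2-1)(mI+K\mathbf 1\mathbf 1^T),$$

and we let Γ be the matrix $V$ of database B.

Both correlation matrices have norm at most $2n/K^2$. By normal concentration, the standardized vector $(N_g/\sigma_g)$ has norm at most $\sqrt n+\sqrt{4nL}/K=O(\sqrt n)$ with probability $1-\alpha$. Hence $\rho(j,\alpha)\le C$.

A groupwise estimate depends only on the number of sampled tuples in the group. Let $F$ be the event that all shared tuples are sampled, so that $\Pr[F]=10\alpha$. Under A given $F$, the count is $K+\mathrm{Bin}(K^3,K^{-2})$. Under B, it is $\mathrm{Bin}(2K^3+K,K^{-2})$. By the local limit theorem, the total variation distance between these laws tends to that between $N(0,1)$ and $N(0,2)$, which is less than 0.17.

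The two answers differ by $K^3$. Since $\sigma_g^2\le3K^5$, the two half-widths sum to less than $K^3$. So for each group and large $K$,

$$\Pr_A[\text{wrong}\mid F]+\Pr_B[\text{wrong}]\ge3/4 .$$

If $j$ or more groups were wrong with probability at most α on both databases, each of the two terms would average at most $1/10+1/10$ over the groups. This is a contradiction. □

### 6.2 The Additive Term and the Sign Condition

In the normal model, many almost perfectly correlated groups cost no more than a single group. For joins, this saving cannot always be realized.

THEOREM 6.2. *Let $t\ge1$ be an integer and $n\ge(2j-1)2^{8t}$. There is a family of databases with two sampled tables, nonnegative values, and $n$ groups, with the following properties.*

(a) *Each database has $\rho(1,1/10)\le C$.*

(b) *All entries of all their covariance matrices agree up to a factor $1+O(t^{-1/2})$.*

(c) *For every estimator that knows the family and sees only the sample, there is a database on which, with probability at least 1/4, at least $j$ groups have error at least $\sqrt t\,\sigma_g/21$.*

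Since $t$ can be of order $\ln(n/j)$, this matches the additive term in Theorem 3.3. The theorem does not cover estimators that are told Σ exactly.

PROOF. Both tables are sampled at rate 1/2. Each has $4t$ *core* tuples and $t^2$ *bulk* tuples. Let χ be the indicator function of the core, and let β equal $1/t$ on the bulk and 0 on the core.

A *type* is a pair $(I,I')$ of $t$-subsets of the two cores, so there are at most $2^{8t}$ types. An unsampled table lists the groups and assigns at least $2j-1$ of them to each type. Each type has a sign $\epsilon=\pm1$, stored only in the tuples of $I$ and $I'$. The family consists of all choices of signs.

For a group of type $(I,I')$, the values on pairs of tuples are

$$(\chi+\beta)\otimes(\chi+\beta)+\epsilon\big[(1_I-\beta)\otimes(1_{I'}-\beta)-\beta\otimes\beta\big]. \tag{8}$$

The bracket is bounded in absolute value by the first term, so the values are nonnegative. It vanishes on pairs with no tuple from $I$ or $I'$, so each value can be computed from the tuples being joined. The group total is $25t^2-\epsilon t^2$.

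At rate 1/2, the estimate of the total of a function φ on one table has variance $\sum_u\phi(u)^2$. The estimate for a tensor product is a product of two independent such estimates. So the first term of (8), which is common to all groups, has variance

$$(25t^2+4t+1)^2-625t^4\in[200t^3,\,275t^3].$$

The bracket has standard deviation at most $(t+1)+\sqrt{2t^2+1}\le4t$. This proves (b), and shows that $10t^{3/2}\le\sigma_g\le21t^{3/2}$.

In the normal model, a union bound over the types shows that all bracket terms are $O(t\sqrt t)$ with probability 0.95. The common term is also $O(t^{3/2})$ with probability 0.95. This proves (a).

For (c), choose the signs independently and uniformly. By Chebyshev's inequality, a core has fewer than $t$ unsampled tuples with probability at most $t/(t+1)^2\le1/4$. So with probability at least 1/2, some type is entirely unsampled.

The sign of the first such type is independent of everything the estimator sees. Its two possible totals differ by $2t^2$. For at least one of the two signs, at least $j$ groups of this type therefore have error at least $t^2\ge\sqrt t\,\sigma_g/21$. The average failure probability over the family is thus at least 1/4. □

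If the first term of (8) is deleted, the values are signed and every $\sigma_g$ is at most $4t$. Errors of size $t^2$ are still forced. With $j=1$ and $n=2^{8t}$, the conclusion of Theorem 3.2 for $\Gamma=32t^2\mathbf 1\mathbf 1^T\ge2\Sigma$ would give errors $O(t^{3/2})$. Nonnegativity is therefore essential.

## 7. FUTURE WORK AND OTHER APPLICATIONS

The proofs use only that each result tuple depends on a set of independently sampled units. They therefore apply unchanged to self-joins, to block sampling, and to vectors of subgraph counts under independent vertex or edge sampling. For an AVERAGE of nonnegative values, the numerators and denominators can be estimated together as $2n$ groups.

Our constants are not optimized and we have run no experiments. Three questions remain open:

—Can the factor in front of $\rho(j,\alpha)$ in Theorem 3.3 be brought close to 1?

—Can Theorem 3.3 be attained in polynomial time when $j/n$ is small?

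—Can JointEstimate be made to run in nearly linear time, and can its factor $\sqrt r$ be removed?

## 8. RELATED WORK

The k-of-n guarantee for GROUP BY queries and the SI problem are due to Xu et al. [2008]. Their bounds rest on the asymptotic normality of the estimator of Haas and Hellerstein [1999]. Recent systems such as PilotDB [Zhu et al. 2025] also use normal approximations. Macke et al. [2021] give finite-sample intervals for bounded values from one sampled table. Bhattacharya et al. [2022] study when sampled subgraph counts are asymptotically normal.

In statistics, the corresponding criterion is the generalized familywise error rate of Lehmann and Romano [2005], whose basic bound ignores correlations. Ding et al. [2025] justify normal approximation for order statistics of independent sums with subexponential summands. Their approximation error is additive and decays polynomially in the sample size, so it does not reach very small α.

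The closest results concern sub-Gaussian mean estimation from independent observations. Catoni [2012] treats one dimension. Lugosi and Mendelson [2019] proved the Euclidean bound that Corollary 3.4 extends to joins, and Hopkins [2020] attained it in polynomial time. Depersin and Lecué [2022] and Diakonikolas et al. [2020] certify an estimate through the spectral norm of a reweighted sample, an idea that Section 5 borrows. Bartl and Mendelson [2025] attain the Gaussian width of a function class when distances are known up to a constant factor. Theorem 6.2 exhibits an obstacle to such results for joins.

Join estimates are closely related to U-statistics. The robust estimator of Joly and Lugosi [2016] allows signed kernels, and its error grows as $L^{r/2}$ for degenerate kernels of order $r$. Minsker and Wei [2020] treat matrix-valued kernels. Their bounds use the variance of the kernel divided by the sample size, which for a sparse join can far exceed the variance of the estimate. We know of no earlier dimension-free sub-Gaussian bound for joins in terms of Σ itself.

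Several ingredients of our proofs come from elsewhere. The change-of-measure approach follows Catoni and Giulini [2017]. The first half of Lemma 4.1 counts disjoint families in the manner of Erdős and Tetali [1990], and its second half adapts the proof of Janson's inequality [Janson 1990]. Discounting a few base tuples is a fractional form of the deletion method [Janson and Ruciński 2004]. Reweighting by mathematical programming is also used for private subgraph counts [Kasiviswanathan et al. 2013].

## 9. CONCLUSION

For nonnegative sums over Bernoulli-sampled joins, the covariance matrix is enough to support k-of-n confidence bounds without normality. The widths of the SI problem can be guaranteed up to a constant factor and a square-root logarithmic term. To obtain this guarantee, the correlations must shape the estimates themselves, and not only the intervals placed around them.

## APPENDIX

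### A. Proof of Lemma 4.1

Absorb $b$ into the values $w_e$. Write $\theta=\sum_ew_e$ and $V=\sum_{e\sim f}E[X_eX_f]$ for the resulting scalars. For a vector $z$, put $d_e(z)=\sum_{f\sim e}z_f$. Define

$$F(t)=\max_{0\le z\le X}\Big[t\sum_ez_e-\tfrac12t^2q(z)\Big].$$

We must show that $Ee^{F(1)}\le e^\theta$ and $Ee^{-F(1)}\le e^{-\theta+V}$.

#### A.1 The First Inequality

Let $\mathcal Z(z)$ be the sum of $\prod_{e\in\mathcal M}z_e$ over all sets $\mathcal M$ of pairwise disjoint result tuples, including the empty set. Let $\mathcal Z^e$ be the same sum with every $f\sim e$ excluded. For $z\ge0$,

$$\mathcal Z(tz)\le\mathcal Z^e(tz)\prod_{f\sim e}(1+tz_f)\le\mathcal Z^e(tz)\,e^{td_e(z)} .$$

Therefore

$$\frac d{dt}\ln\mathcal Z(tz)=\sum_ez_e\frac{\mathcal Z^e(tz)}{\mathcal Z(tz)}\ge\sum_ez_e\big(1-td_e(z)\big).$$

Integrating over $[0,1]$ gives $\ln\mathcal Z(z)\ge\sum_ez_e-q(z)/2$. Since $\mathcal Z$ is increasing, $e^{F(1)}\le\mathcal Z(X)$. Pairwise disjoint result tuples are independent, so

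$$E\,\mathcal Z(X)=\mathcal Z(w)\le\prod_e(1+w_e)\le e^\theta .$$

#### A.2 The Second Inequality

For each of the finitely many samples, $F$ is Lipschitz on $[0,1]$. Fix $t\in(0,1)$ at which all these functions are differentiable, and let $z$ be a maximizer. The function $F$ lies above the quadratic in $t$ defined by $z$ and touches it at $t$. Hence $F'(t)=\sum_ez_e(1-td_e(z))$.

Optimality forces $z_e=X_e$ when $td_e(z)<1$, and $z_e=0$ when $td_e(z)>1$. So

$$F'(t)=\sum_eX_e\big(1-td_e(z)\big)_+ .$$

Let $F^e(t)$ be the maximum under the extra constraint that $z_f=0$ for all $f\sim e$. Zeroing these coordinates cannot increase $q$, so $F^e\le F\le F^e+td_e(z)$.

The function $\varphi(x)=(1-x)_+e^{-x}$ is nonincreasing and at least $1-2x$ on $[0,\infty)$. Since $d_e(z)\le d_e(X)$,

$$F'e^{-F}\ge\sum_eX_e\,\varphi\big(td_e(X)\big)\,e^{-F^e}.$$

Condition on the event that all tuples of $e$ are sampled. This does not change the law of $F^e$. Both $\varphi(td_e(X))$ and $e^{-F^e}$ are nonincreasing in the remaining indicators. Harris's inequality and $F^e\le F$ therefore give

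$$E\big[X_e\,\varphi(td_e(X))\,e^{-F^e}\big]\ge E\big[X_e\,\varphi(td_e(X))\big]\;Ee^{-F}.$$

Put $\Psi(t)=Ee^{-F(t)}$. Summing over $e$, and using $\sum_eE[X_ed_e(X)]=V$, we obtain

$$-\Psi'(t)\ge(\theta-2tV)\,\Psi(t)$$

for almost every $t$. Since $\Psi(0)=1$, integration gives $\ln\Psi(1)\le-\theta+V$. □
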